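# Linear Convergence of SDDP under Stochastic Disruptions: Semi-algebraic Convex Models with Generic Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic dual dynamic programming (SDDP) is known to converge asymptotically on convex programs with disruptions of random timing and magnitude. We study its rate on a fixed instance. We assume finitely many disruption histories, bounded states, relatively complete recourse, bounded cut slopes, and sampling probabilities bounded away from zero.

For semi-algebraic data, such as second-order cone power flow models, the lower bound and the best policy value converge at a linear rate with probability one, for all linear prices on the states outside a lower-dimensional set. The prices vary with the period but not with the scenario. Neither smoothness nor strong convexity is required. For every convex instance with $d\ge2$ state variables, the expected number of iterations with gap above $\varepsilon$ is $O(\varepsilon^{-(d-1)/2})$. For piecewise linear-quadratic data it is $O(\log^{d+1}(1/\varepsilon))$. The constants depend on the instance, including its number of histories. Examples show that the logarithmic iteration count in the generic case is sharp and that, under arbitrary tie-breaking, so is the exponent $(d-1)/2$.

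## 1 Introduction

Component failures in a distribution network occur at random times and take several periods to repair. Yang and Nagarajan (2022) model network operation under such failures as a convex program in which both the number and the lengths of the stages are random. They solve it with a version of SDDP (Pereira and Pinto 1991). Their main result, Theorem 6, states that the lower bounds converge to the optimal value with probability one and that accumulation points of the first-stage solutions are optimal. It gives no rate.

For linear programs with finitely many scenarios, SDDP converges finitely (Philpott and Guan 2008). Girardeau et al. (2015) prove asymptotic convergence for convex programs, and Guigues (2018) treats a random number of stages. The known complexity bounds for general convex programs are polynomial in $1/\varepsilon$. With $d$ state variables, Lan (2022) and Zhang and Sun (2022) obtain the order $\varepsilon^{-d}$, and Forcier and Leclère (2023) extend this kind of analysis to noise without finite support. Zhang and Sun also construct, for each $\varepsilon$, a convex instance requiring order $\varepsilon^{-(d/2-1)}$ iterations. Leclère (2026) shows that with random sampling and horizon $T$, the expected number of iterations with gap above $T\varepsilon$ is $O(T\varepsilon^{-(d+1)})$. For strongly convex costs and a modified algorithm, Barros and Guigues (2026) remove the dependence on $d$, with a bound that is still at least polynomial in $1/\varepsilon$.

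Faster rates are available in deterministic optimization. Geometric rates for cutting-plane methods under curvature assumptions go back to Wolfe (1970). Davis and Jiang (2022) design a nearly linearly convergent method that applies to generic semi-algebraic functions, and Zhang and Sra (2025) prove linear rates for piecewise smooth functions with quadratic growth. Bolte et al. (2011) and Drusvyatskiy et al. (2016) show that a semi-algebraic problem becomes nondegenerate under a generic linear perturbation of all its variables.

Two obstacles separate these results from SDDP. First, its cuts are sampled and are computed from inexact later-stage models. Second, perturbing all variables would give each disruption history its own costs and destroy cut sharing. We perturb only $dT$ prices, however large the scenario tree is.

Under Assumptions A.1–A.5 below, we make three contributions:

- for semi-algebraic data and all price vectors outside a lower-dimensional set, we prove that the algorithm converges linearly and has $O(\log(1/\varepsilon))$ expected iterations with gap above $\varepsilon$ (Theorem 10);
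- for every price vector, we bound this count by $O(\varepsilon^{-(d-1)/2})$ for general convex data with $d\ge2$, and by $O(\log^{d+1}(1/\varepsilon))$ if $d=1$ or the data are piecewise linear-quadratic (Theorem 9);
- we show that the order $\log(1/\varepsilon)$ is attained, and that unfavorable tie-breaking attains the exponent $(d-1)/2$ on one fixed second-order cone program, so the exceptional prices cannot be ignored (Section 4).

We know of no earlier linear rate for SDDP on general second-order cone programs. The improvement concerns the dependence on accuracy. Our constants grow with the number of histories, so they do not replace bounds that are polynomial in the horizon. A prescribed price vector, including the zero vector of the original model, may be exceptional. It is then covered by Theorem 9 only.

Section 2 states the model and proves its generic structure. Section 3 describes the algorithm and proves the rates. Section 4 gives the examples.

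## 2 Problem Formulation

### Nomenclature

| Symbol | Meaning |
|---|---|
| $T,\ \Omega$ | number of periods, finite set of disruption scenarios |
| $\nu,\mu$ | stage labels: the initial label $o$, or a disruption $(t,\omega)$ with $2\le t\le T$, $\omega\in\Omega$ |
| $t(\nu)$ | starting period of stage $\nu$, with $t(o)=1$ |
| $p_{\nu\mu}$ | probability that the next disruption after $\nu$ is $\mu$ |
| $\pi_{\nu s}$ | $1-\sum_{\mu:t(\mu)\le s}p_{\nu\mu}$, the probability that the plan of stage $\nu$ is still in force in period $s$ |
| $S_\nu$ | set of periods $s\in\{t(\nu),\dots,T\}$ with $\pi_{\nu s}>0$ |
| $x\in X\subset\mathbb R^d$ | state entering a stage, absent for $\nu=o$ |
| $y=(y_s)_{s\in S_\nu}$ | plan of states, followed until the next disruption |
| $c_\nu(x,y)$ | expected cost of the plan, $+\infty$ if it is infeasible |
| $\xi=(\xi_1,\dots,\xi_T)\in\Xi$ | linear prices on the states, $\xi_s\in\mathbb R^d$ |

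The Euclidean norm is $|\cdot|$. Put $c^\xi_\nu(x,y)=c_\nu(x,y)+\sum_{s\in S_\nu}\pi_{\nu s}\xi_s^\top y_s$. The value functions are

$$f_\nu(x)=\min_y\Big\{c^\xi_\nu(x,y)+\sum_{\mu:\,p_{\nu\mu}>0}p_{\nu\mu}f_\mu(y_{t(\mu)-1})\Big\},\qquad z^*=f_o. \tag{1}$$

We assume the following.

**A.1** $p_{\nu\mu}\ge0$, $\sum_\mu p_{\nu\mu}\le1$, and $p_{\nu\mu}=0$ unless $t(\mu)>t(\nu)$. Some $p_{o\mu}$ is positive.

**A.2** $X$ is nonempty, compact and convex. Each $c_\nu$ is closed, convex and bounded on its domain, which lies in $X\times X^{S_\nu}$. Every $x\in X$ admits a feasible plan, and so does the initial stage.

**A.3** $\Xi\subset\mathbb R^{dT}$ is bounded, and $c_\nu^\xi\ge0$ for all $\xi\in\Xi$.

Nonnegativity can be arranged by adding constants. By A.1, $S_\nu$ is an interval starting at $t(\nu)$, and $\sum_{\mu:t(\mu)=s+1}p_{\nu\mu}\le\pi_{\nu s}$. Hence (1) is well defined.

The model of Yang and Nagarajan (2022) is the case $\xi=0$. Its state consists of active generation, stored energy and battery capacity, and $c_\nu$ results from minimizing over the other variables. Their Lemma 1 and variable bounds give A.2. These $c_\nu$ are *semi-algebraic*: their epigraphs are finite unions of sets defined by finitely many polynomial equations and inequalities.

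A function is *piecewise linear-quadratic* if its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two. Sums and partial minimization preserve this property for convex functions, provided the result is proper (Rockafellar and Wets 1998, 10.22 and 11.32). The power flow model has this form if its conic limits are replaced by polyhedral ones.

**Definition 1.** A *history* is a sequence $n=(o,\nu_1,\dots,\nu_j)$ with $P_n=p_{o\nu_1}\cdots p_{\nu_{j-1}\nu_j}>0$, where $P_{(o)}=1$. Let $\mathcal H$ be the set of histories with $j\ge1$, and let $N=|\mathcal H|$. A *policy vector* $\mathbf y=(y^n)\in\mathbb R^D$ lists a plan for every history. For $n\in\mathcal H$, the entering state $x^n=x^n(\mathbf y)$ is the component for period $t(\nu_j)-1$ of the plan of the parent of $n$.

In expressions such as $c_n$, $f_n$ and $t(n)$, a history stands for its last label. The expected cost of $\mathbf y$ is $J(\mathbf y)=\sum_nP_nc_n^\xi(x^n,y^n)$, and $z^*=\min J$.

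Our analysis uses a Lipschitz regularization in the spirit of Zhang and Sun (2022). The algorithm never computes it. Fix $L>0$, which will bound the cut slopes, and put $L'=L+1+\sup_{\xi\in\Xi}\|\xi\|_\infty$. Define

$$\tilde c_\nu(x,y)=\min_{x',y'}\Big\{c_\nu(x',y')+L\|x-x'\|_1+L'\sum_s\pi_{\nu s}\|y_s-y_s'\|_1\Big\}.$$

Replacing $c_\nu$ by $\tilde c_\nu$ turns $c_\nu^\xi$, $f_\nu$ and $J$ into functions $\tilde c_\nu^\xi$, $\tilde f_\nu$ and $\Phi$. We write $g=\Phi-\min\Phi$. Below, $C$ denotes constants that may depend on the instance, $\Xi$, $\xi$ and $L$, and on nothing else.

**Lemma 1.** *For $\xi\in\Xi$, the function $\Phi$ is finite, convex, Lipschitz and coercive, and $\Phi\le J$. Moreover,*

$$\tilde f_\nu(x)=\min_{x'\in X,\;y}\Big\{L\|x-x'\|_1+c_\nu^\xi(x',y)+\sum_\mu p_{\nu\mu}\tilde f_\mu(y_{t(\mu)-1})\Big\}, \tag{2}$$

*with $x$ and $x'$ omitted when $\nu=o$.*

*Proof.* Each $\tilde c_\nu$ is finite, convex, Lipschitz and at most $c_\nu$. Since $X$ is bounded, $\tilde c^\xi_\nu(x,y)\ge\sum_s\pi_{\nu s}\|y_s\|_1-C$, which gives coercivity.

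Each $\tilde f_\mu$ is $L$-Lipschitz in $\|\cdot\|_1$. In the joint minimization over $(y,x',y')$ that defines $\tilde f_\nu$, replace $y$ by $y'$. The price and future cost terms increase by at most $(\|\xi\|_\infty+L)\sum_s\pi_{\nu s}\|y_s-y_s'\|_1$, which does not exceed the penalty removed. So we may take $y=y'$, and (2) follows. □

**Lemma 2.** *For every $n\in\mathcal H$ there is an affine function $\ell_n\le\tilde f_n$ with $\|\nabla\ell_n\|_\infty\le L$ such that*

$$P_n(\tilde f_n-\ell_n)(x^n(\mathbf y))\le g(\mathbf y)\qquad\forall\,\mathbf y\in\mathbb R^D.$$

*Proof.* Remove from $\Phi$ the terms belonging to $n$ and its extensions. Let $\psi(x)$ be the infimum of what remains, subject to $x^n=x$. Then $\psi$ is finite and convex, and

$$\inf\{\Phi(\mathbf y):x^n(\mathbf y)=x\}=\psi(x)+P_n\tilde f_n(x).$$

At a minimizer $\bar x$ of this sum, choose $\gamma\in\partial\tilde f_n(\bar x)$ with $-P_n\gamma\in\partial\psi(\bar x)$. Put $\ell_n(x)=\tilde f_n(\bar x)+\gamma^\top(x-\bar x)$. Then $\psi+P_n\ell_n\ge\min\Phi$ everywhere, which proves the claim. □

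The next property, a two-sided form of the classical doubling condition for convex functions, is what produces a linear rate.

**Definition 2.** A finite, convex, coercive function $F$ is *$K$-doubling*, with $K\ge2$, if it has a unique minimizer $\bar v$ and $e(w)=F(\bar v+w)-F(\bar v)$ satisfies $e(-2w)\le Ke(w)$ for all $w$. It is *doubling* if this holds for some $K$.

Iterating the inequality and using convexity gives

$$e(4w)\le K^2e(w),\qquad e(\lambda w)\le K^3e(w)\quad\text{for }-8\le\lambda\le4. \tag{3}$$

A sum of doubling functions of disjoint sets of variables is doubling.

We use three standard facts about semi-algebraic sets (Bochnak et al. 1998; Drusvyatskiy et al. 2016, Section 3):

- sets defined from semi-algebraic data by first-order formulas are semi-algebraic;
- a semi-algebraic set has measure zero if and only if it has empty interior, and its closure then has lower dimension;
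- a semi-algebraic function on an open set is $C^3$, with locally constant Hessian rank, outside a closed set of lower dimension.

Coercivity and doubling are first-order conditions. The following lemma is a form of the generic nondegeneracy found by Bolte et al. (2011) and Drusvyatskiy et al. (2016). We include a direct proof.

**Lemma 3.** *Let $F:\mathbb R^d\to\mathbb R$ be convex, Lipschitz and semi-algebraic. The set of $\theta$ for which $v\mapsto F(v)-\theta^\top v$ is coercive but not doubling has measure zero.*

*Proof.* Coercivity means that $\theta$ is interior to the domain of the conjugate $F^*$. For almost every such $\theta$, the function $F^*$ is $C^3$ near $\theta$ and its Hessian has constant rank there. Fix such a $\theta$. After translating and subtracting an affine function, we may assume $\theta=0$, $F^*(0)=0$ and $\nabla F^*(0)=0$. Then $0$ is the unique minimizer of $F$, $F(0)=0$, and $F^*\ge0$.

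Let $H=\nabla^2F^*(0)$, $V=\ker H$ and $U=V^\perp$, and write $w=w_U+w_V$. Near $0$, the convex set $\partial F(0)$ equals $\{\nabla F^*=0\}$. By the constant rank theorem, this is a manifold whose tangent space at $0$ is $V$. Convexity forces $\partial F(0)\subset V$, so $\partial F(0)$ contains a neighborhood of $0$ in $V$. Hence $F(w)\ge\rho|w_V|$ for some $\rho>0$. Also, $F^*(\theta)=O(|\theta|^2)$ implies $F(w)\ge\rho'|w|^2$ for small $w$ and some $\rho'>0$.

For an upper bound, take $\theta\in U$ with $H\theta=w_U$, and set $w'=\nabla F^*(\theta)=w_U+O(|w|^2)$. Then

$$F(w')=\theta^\top w'-F^*(\theta)=O(|w|^2).$$

Lipschitz continuity gives $F(w)=O(|w|^2+|w_V|)$.

Thus, in a ball around $0$, $F(w)$ lies between two positive multiples of $|w|^2+|w_V|$. Outside that ball it lies between two positive multiples of $|w|$, by convexity and Lipschitz continuity. The ratio $F(-2w)/F(w)$ is therefore bounded. □

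Doubling can be verified one block of variables at a time.

**Lemma 4.** *Let $F(a,z)$ be finite, convex and coercive. Suppose that $a\mapsto\min_zF(a,z)$ is $K_1$-doubling with minimizer $\bar a$, and that $F(\bar a,\cdot)$ is $K_2$-doubling. Then $F$ is $K_1^3K_2^3$-doubling.*

*Proof.* The minimizer of $F$ is unique. Assume that it is the origin and that $F(0,0)=0$. Let $\delta=F(a,z)$. By (3), there is $z'$ with $F(-4a,z')\le K_1^3\delta$. Averaging $(a,z)$ and $(-4a,z')$ with weights $4/5$ and $1/5$ gives

$$F\big(0,(4z+z')/5\big)\le K_1^3\delta.$$

Applying (3) to $F(0,\cdot)$ with $\lambda=-5$ gives $F(0,-4z-z')\le K_1^3K_2^3\delta$. The point $(-2a,-2z)$ is the midpoint of $(-4a,z')$ and $(0,-4z-z')$, so the claim follows by convexity. □

We now show that one price vector per period suffices. The difficulty is that the optimal state entering a subtree depends on the prices inside that subtree. It could conceivably move with those prices so as to keep the subtree degenerate. Concavity of the optimal value in the prices rules this out.

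**Proposition 5.** *Suppose that A.1–A.3 hold and that every $c_\nu$ is semi-algebraic. There is a closed semi-algebraic set $\mathcal E\subset\mathbb R^{dT}$ of dimension less than $dT$ such that $\Phi$ is doubling for every $\xi\in\Xi\setminus\mathcal E$.*

*Proof.* We prove a more general claim. Consider a finite rooted tree with at most $T$ levels, the root being at level $1$. Give each vertex $i$ a variable $v_i\in\mathbb R^d$ and a weight $\beta_i>0$. Let $F$ be a finite sum of finite, convex, Lipschitz, semi-algebraic functions, each involving only the variables on one path from the root. Put

$$F^\xi=F+\sum_i\beta_i\,\xi_{\mathrm{level}(i)}^\top v_i.$$

The claim is that the semi-algebraic set

$$\mathcal E_F=\{\xi:F^\xi\text{ is coercive but not doubling}\}$$

has measure zero.

The function $\Phi$ has this form. Its vertices are the pairs $(n,s)$ with $s\in S_n$, at level $s$ and with weight $P_n\pi_{ns}$. The parent of $(n,s)$ is $(n,s-1)$ if $s>t(n)$. Otherwise it is $(n^-,s-1)$, where $n^-$ is the parent history. By Lemma 1, the closure of $\mathcal E_F$ can then serve as $\mathcal E$.

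We prove the claim by induction on $T$. For a single vertex it follows from Lemma 3. Otherwise write $\xi=(\theta,\eta)$ with $\theta=\xi_1$. Let $a$ be the root variable and $z$ the remaining variables, and scale $\theta$ so that the root weight is $1$. Suppose that $\mathcal E_F$ contains an open ball $O$.

*The root problem.* Fix $\eta$ in the projection of $O$. The function $a\mapsto\min_zF^\xi(a,z)$ is $\theta^\top a$ plus a finite, convex, Lipschitz, semi-algebraic function that does not depend on $\theta$. It is coercive when $\xi\in O$. By Lemma 3 and Fubini's theorem, it is doubling for almost every $\xi\in O$. The exceptions form a semi-algebraic set, so we may shrink $O$ until there are none. Denote the minimizer by $\bar a(\xi)$.

*Varying the later prices with the root decision fixed.* The function $W(\xi)=\min F^\xi$ is concave and semi-algebraic on $O$. Shrink $O$ again so that $W$ is $C^2$ and $W_{\theta\theta}$ has constant rank. Since $\bar a(\xi)$ is a supergradient of $W(\cdot,\eta)$, we have $\bar a=\nabla_\theta W$. The Jacobian of $\bar a$ is therefore $[\,W_{\theta\theta}\ \ W_{\theta\eta}\,]$.

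The Hessian of $W$ is negative semidefinite, so the range of $W_{\theta\eta}$ is contained in the range of $W_{\theta\theta}$. Hence the Jacobian has constant rank, and its kernel projects onto the whole $\eta$-space. Fix a value $a_0$ taken by $\bar a$. By the constant rank theorem, $\{\xi\in O:\bar a(\xi)=a_0\}$ is a manifold on which the projection to $\eta$ is a submersion. Its projection therefore contains a nonempty open set $O'$.

*The subtrees.* Up to an additive constant, $F^\xi(a_0,\cdot)$ is a sum of functions $F_j^\eta$ of disjoint variables, one for each child $j$ of the root. Each $F_j$ has the form in the claim, has at most $T-1$ levels, and does not depend on $\xi$. Each $F_j^\eta$ is coercive for $\eta\in O'$. By induction, some $\eta\in O'$ makes all of them doubling.

Choose $\theta$ with $\xi=(\theta,\eta)\in O$ and $\bar a(\xi)=a_0$. Lemma 4 shows that $F^\xi$ is doubling, which contradicts $O\subset\mathcal E_F$. □

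## 3 The SDDP-based Decomposition Algorithm

### 3.1 Decomposition Algorithm

We restate the algorithm of Yang and Nagarajan (2022) in the notation of (1). At the start of iteration $k$, each disruption label $\nu$ has a model $f_\nu^k$, the maximum of $0$ and its stored cuts. Let $Q_\nu^k(x)$ be the right-hand side of (1) with each $f_\mu$ replaced by $f_\mu^k$. The lower bound is $\hat z^k=Q_o^k$.

**Algorithm 1.** For $k=1,2,\dots$:

1. *Forward pass.* Solving the current subproblems along every history defines a policy vector $\mathbf y^k$. Sample some disruption paths and compute $\mathbf y^k$ along these paths only.
2. *Backward pass.* For $t=T,\dots,2$, a cut generation rule selects computed states $x$ of period $t-1$. For each selected $x$ and each $\nu=(t,\omega)$, let $Q_\nu$ be the subproblem value function with all cuts generated so far. Store an affine function $h$ with $h\le Q_\nu$ on $X$ and $h(x)=Q_\nu(x)$.

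A history $n$ is *refined* in iteration $k$ if a cut for its last label is generated at $x^n(\mathbf y^k)$. Let $\mathcal F_k$ be the information available before the paths of iteration $k$ are drawn. We add two assumptions.

**A.4** Every cut satisfies $\|\nabla h\|_\infty\le L$.

**A.5** The vector $\mathbf y^k$ is $\mathcal F_k$-measurable. There are constants $q_n>0$ such that $\Pr(n\text{ is refined in iteration }k\mid\mathcal F_k)\ge q_n$ for all $k$ and all $n\in\mathcal H$.

Ties may thus be broken by any rule that does not anticipate the sample. Assumption A.5 is a quantitative counterpart of Yang and Nagarajan's sampling assumptions. With independent sampling from the true distribution, both of their cut rules, DOnly and GenAll, satisfy it with $q_n=P_n$. It also permits importance sampling.

Assumption A.4 is the uniform version of their assumption that cut coefficients are finite. In their power flow model, such cuts can always be chosen. To see this, take a feasible solution at $x\in X$ and adapt it to $x'\in X$ as follows. Keep the flows, voltages and reactive generation. For a battery whose capacity changes from $u$ to $u'$, put $\lambda=\min\{1,u'/u\}$, with $\lambda=1$ if $u=0$. Multiply its reactive output by $\lambda$, and limit the magnitude of its active output to $\lambda$ times the old magnitude. This enforces the conic limit.

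The remaining generator and battery constraints are linear with a fixed matrix. They are feasible with idle batteries, and the old solution violates them by $O(|x-x'|)$. The error bound of Hoffman (1952) gives a solution within $O(|x-x'|)$, and the load mismatch variables restore the power balance. So $Q_\nu$ is Lipschitz on $X$, with a constant determined by the data, $\Xi$ and the slopes of later cuts. By backward induction on $t$, subgradients of least norm satisfy A.4 for some $L$.

### 3.2 Convergence Rate Proofs

Define

$$G_k=J(\mathbf y^k)-\hat z^k,\qquad B(\varepsilon)=\#\{k\ge1:G_k>\varepsilon\},\qquad \Lambda=\sum_{n\in\mathcal H}\frac1{q_n}.$$

The gap $G_k$ bounds both the error of the lower bound and the suboptimality of the whole policy. Let $\bar G>0$ bound $J$ on its domain, so that $G_k\le\bar G$. The weighted Bellman residuals are

$$r_n^k=P_n(Q_n^k-f_n^k)(x^n(\mathbf y^k)),\qquad n\in\mathcal H.$$

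The identity for $G_k$ in the next lemma is the gap identity of Efroni et al. (2019), applied to SDDP by Leclère (2026).

**Lemma 6.** *Every cut for $\nu$ is at most $\tilde f_\nu$ on $\mathbb R^d$, and $\hat z^k\le\min\Phi\le z^*$. The residuals are nonnegative, and*

$$\sum_{n\in\mathcal H}r_n^k=G_k,\qquad g(\mathbf y^k)\le G_k,\qquad P_n(\tilde f_n-f_n^k)(x^n(\mathbf y^k))\le G_k. \tag{4}$$

*Proof.* Subproblem values are nonnegative and do not decrease when cuts are added. Hence $f_\nu^k\le Q_\nu^k$ on $X$, and the residuals are nonnegative.

Suppose inductively that the models of all later labels $\mu$ stay below $\tilde f_\mu$. If $h$ is a cut for $\nu$, or the zero function, then A.4 gives

$$h(x)\le L\|x-x'\|_1+Q_\nu(x')\qquad\forall\,x\in\mathbb R^d,\ x'\in X.$$

By (2), $h\le\tilde f_\nu$. At the initial label, (2) gives $\hat z^k\le\tilde f_o=\min\Phi$. Since $\Phi\le J$, it follows that $\min\Phi\le z^*$ and $g(\mathbf y^k)\le G_k$.

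Along $\mathbf y^k$, the term $P_nc_n^\xi(x^n,y^n)$ equals $P_nQ_n^k(x^n)$ minus the sum of $P_mf_m^k(x^m)$ over the children $m$ of $n$. Summing over all histories proves the first identity in (4). Summing over $n$ and its extensions, denoted $m\succeq n$, gives

$$P_n\tilde f_n(x^n)\le\sum_{m\succeq n}P_mc_m^\xi(x^m,y^m)=P_nf_n^k(x^n)+\sum_{m\succeq n}r_m^k.$$

This proves the last inequality in (4). □

Fix an order on $\mathcal H$. For $0<\Delta\le\bar G$, iteration $k$ has *type* $(n,\Delta)$ if $\Delta/2<G_k\le\Delta$ and $n$ is the first history with the largest residual. Such an iteration is *successful* if $n$ is refined in it.

Let $k_1<\dots<k_m$ be successful iterations of one type. Let $x_i=x^n(\mathbf y^{k_i})$, let $h_i$ be the cut generated there, and set

$$b_i=P_n(h_i-\ell_n),\qquad A(\delta)=\{x^n(\mathbf y):g(\mathbf y)\le\delta\}.$$

The sets $A(\delta)$ are compact and convex. Lemmas 2 and 6 give

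$$x_i\in A(\Delta),\qquad b_i\le\delta\ \text{ on }A(\delta)\text{ for every }\delta\ge0,\qquad b_i(x_i)\ge-\Delta. \tag{5}$$

For the last inequality, use $h_i(x_i)\ge f_n^{k_i}(x_i)$ and $\ell_n\le\tilde f_n$. If $i<l$, then $h_i\le f_n^{k_l}$ and $h_l(x_l)\ge Q_n^{k_l}(x_l)$. Therefore

$$b_l(x_l)-b_i(x_l)\ge r_n^{k_l}>\frac{\Delta}{2N}. \tag{6}$$

Lan (2022) and Zhang and Sun (2022) count well-separated trial states. We count well-separated cuts, measuring their distance only on nearly optimal states. For $\kappa\ge1$, call $I\subset\{1,\dots,m\}$ a *$\kappa$-cluster* if $b_i(x_l)\ge-\kappa\Delta$ for all $i,l\in I$.

**Lemma 7.** *A $\kappa$-cluster has at most $(1+4N\kappa)^{d+1}$ elements.*

*Proof.* The vectors $(b_i(x_l))_{l\in I}$, for $i\in I$, lie in a linear space of dimension at most $d+1$, because the $b_i$ are affine. In the maximum norm they have length at most $\kappa\Delta$, by (5), and mutual distances above $\Delta/(2N)$, by (6). The balls of radius $\Delta/(4N)$ around them are disjoint and lie in the ball of radius $\kappa\Delta+\Delta/(4N)$. Comparing volumes in that space proves the bound. □

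**Lemma 8.** *The number $m$ of successful iterations of type $(n,\Delta)$ satisfies:*

1. *$m\le(1+12NK^2)^{d+1}$ if $\Phi$ is $K$-doubling;*
2. *$m\le C\Delta^{-(d-1)/2}$ if $d\ge2$, and $m\le C\log(2\bar G/\Delta)$ if $d=1$;*
3. *$m\le C\log^d(2\bar G/\Delta)$ if every $c_\nu$ is piecewise linear-quadratic.*

*Proof.* In each case we split the indices into clusters and apply Lemma 7.

*Part 1.* Let $\bar{\mathbf y}$ minimize $\Phi$, and write $\mathbf y^{k_i}=\bar{\mathbf y}+w_i$. The point $2\mathbf y^{k_i}-\mathbf y^{k_l}$ is the midpoint of $\bar{\mathbf y}+4w_i$ and $\bar{\mathbf y}-2w_l$. By doubling and (4), $2x_i-x_l\in A(K^2\Delta)$. Now (5) gives

$$b_i(x_l)=2b_i(x_i)-b_i(2x_i-x_l)\ge-(2+K^2)\Delta.$$

So all indices form one $3K^2$-cluster.

*Part 2.* We use the outer parallel surface, as Dudley (1974) and Bronshteyn and Ivanov (1975) use an enclosing surface to approximate convex bodies. Put $v_i=\nabla b_i$ and $a_{il}=v_i^\top(x_i-x_l)$. Then $|v_i|\le2L\sqrt d$, and (5) gives

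$$v_i^\top(x-x_i)\le2\Delta\ \text{ on }A(\Delta),\qquad a_{il}\ge-2\Delta,\qquad b_i(x_l)\ge-\Delta-a_{il}. \tag{7}$$

The indices with $|v_i|\le16\Delta$ form a $(1+16\operatorname{diam}X)$-cluster. Split the others into classes $\rho<|v_i|\le2\rho$, where $\rho=2^j\Delta$ and $j\ge4$.

Fix a class. Put $\sigma=\sqrt{\Delta/\rho}\le1/4$ and $u_i=x_i+v_i/|v_i|$. By (7), the distance from $u_i$ to $A(\Delta)$ lies in $[1-2\sigma^2,1]$. The ball of radius $\sigma/2$ around $u_i$ is therefore contained in

$$\{u:1-2\sigma<\operatorname{dist}(u,A(\Delta))\le1+\sigma\}.$$

By Steiner's formula this shell has volume at most $C\sigma$. The constant is uniform in $\Delta$, since $A(\Delta)\subset A(\bar G)$ and intrinsic volumes are monotone. Choosing a maximal $\sigma$-separated subset of the $u_i$, we can split the class into at most $C\sigma^{1-d}$ groups within which $|u_i-u_l|\le2\sigma$.

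Within one group,

$$\frac{a_{il}}{|v_i|}+\frac{a_{li}}{|v_l|}=(x_i-x_l)^\top\Big(\frac{v_i}{|v_i|}-\frac{v_l}{|v_l|}\Big)\le\frac{|u_i-u_l|^2}{4}\le\frac\Delta\rho.$$

Since $a_{li}/|v_l|\ge-2\Delta/\rho$, we obtain $a_{il}\le6\Delta$. Each group is thus a $7$-cluster. Summing $C(\rho/\Delta)^{(d-1)/2}$ over the values $\rho=2^j\Delta<2L\sqrt d$ proves Part 2.

*Part 3.* Here $g$ is piecewise linear-quadratic. Let $\Pi$ be one of its polyhedral pieces, containing a point $\mathbf y_0$ with $g(\mathbf y_0)\le\Delta$. By convexity we can write

$$g(\mathbf y)=a(\mathbf y)+|\Gamma(\mathbf y-\mathbf y_0)|^2\quad\text{on }\Pi,$$

with $a$ affine and $\Gamma$ a $D\times D$ matrix. If $\mathbf y\in\Pi$ and $g(\mathbf y)\le\Delta$, then

$$\tfrac12|\Gamma(\mathbf y-\mathbf y_0)|^2=g(\mathbf y)+g(\mathbf y_0)-2g\big(\tfrac{\mathbf y+\mathbf y_0}{2}\big)\le2\Delta.$$

Hence $\mathbf y$ belongs to

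$$\Pi'=\{\mathbf y\in\Pi:a(\mathbf y)\le\Delta,\ \|\Gamma(\mathbf y-\mathbf y_0)\|_\infty\le2\sqrt\Delta\}.$$

On $\Pi'$ we have $g\le(1+4D)\Delta$, so $\Pi'$ is a polytope. Its numbers of inequalities and vertices are bounded independently of $\Delta$. By projection and Carathéodory's theorem, $A(\Delta)$ is covered by at most $C$ simplices, possibly degenerate, each with $d+1$ vertices in $A((1+4D)\Delta)$.

Assign each $i$ to a simplex containing $x_i$, and put $\phi_i=(2+4D)\Delta-b_i$. By (5) and the slope bound, $\phi_i$ takes values in $[\Delta,C]$ on this simplex. Also $\phi_i(x_i)\le(3+4D)\Delta$, so the same bound holds at some vertex.

Group the indices by their simplex and by the $d+1$ integers $\lfloor\log_2(\phi_i(v)/\Delta)\rfloor$, where $v$ runs over the vertices. One of these integers is bounded by a constant, so there are at most $C\log^d(2\bar G/\Delta)$ groups. Within a group, $\phi_i\le2\phi_l$ at the vertices and hence on the simplex. Thus $\phi_i(x_l)\le(6+8D)\Delta$, and the group is a $(6+8D)$-cluster. □

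We first state the bounds that hold for every price vector.

**Theorem 9.** *Suppose that A.1–A.5 hold, $\xi\in\Xi$ and $0<\varepsilon\le\bar G/2$. Then*

$$\mathbb E\,B(\varepsilon)\le C\Lambda\,\varepsilon^{-(d-1)/2}\qquad\text{if }d\ge2.$$

*If $d=1$, or if every $c_\nu$ is piecewise linear-quadratic, then*

$$\mathbb E\,B(\varepsilon)\le C\Lambda\log^{d+1}(\bar G/\varepsilon).$$

*In particular, with probability one, $\hat z^k\to z^*$, $J(\mathbf y^k)\to z^*$, and every accumulation point of $(\mathbf y^k)$ is optimal.*

*Proof.* The type of iteration $k$ is $\mathcal F_k$-measurable. Summing A.5 over $k$ gives

$$q_n\,\mathbb E\,\#\{\text{iterations of type }(n,\Delta)\}\le\mathbb E\,\#\{\text{successful iterations of type }(n,\Delta)\}. \tag{8}$$

Every iteration with $G_k>\varepsilon$ has a type with $\Delta=2^{-j}\bar G>\varepsilon$ for some integer $j\ge0$. There are $\lceil\log_2(\bar G/\varepsilon)\rceil$ such values of $\Delta$. Summing over them and over $n$, with Parts 2 and 3 of Lemma 8, proves the bounds.

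Thus $B(\varepsilon)$ is almost surely finite for each $\varepsilon$, so $G_k\to0$ almost surely. The last statement follows because $\hat z^k\le z^*\le J(\mathbf y^k)$ and $J$ is lower semicontinuous. □

Our main result follows.

**Theorem 10.** *Suppose that A.1–A.5 hold and that every $c_\nu$ is semi-algebraic. Let $\xi\in\Xi\setminus\mathcal E$, where $\mathcal E$ is the lower-dimensional set of Proposition 5. Let $K$ be a doubling constant of $\Phi$, and put*

$$M=(1+12NK^2)^{d+1},\qquad q=\min_{n\in\mathcal H}q_n.$$

*Then:*

1. *for $0<\varepsilon<\bar G$, we have $\mathbb E\,B(\varepsilon)\le M\Lambda\lceil\log_2(\bar G/\varepsilon)\rceil$;*
2. *for each $k$, with probability at least $1-e^{-qk/4}$,*
$$z^*-\hat z^k\le\min_{i\le k}G_i\le2\bar G\cdot2^{-qk/(4NM)},$$
*and with probability one this holds for all sufficiently large $k$;*
3. *the optimal policy vector $\bar{\mathbf y}$ is unique, and $\mathbb E\sum_k|\mathbf y^k-\bar{\mathbf y}|<\infty$.*

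*For given $L$, neither $\mathcal E$ nor $M$ depends on the sampling scheme, the cut generation rule or the choice among optimal subproblem solutions.*

*Proof.* Part 1 follows from (8) and Part 1 of Lemma 8.

For Part 2, fix an integer $j\ge0$. Let $Y_k$ count the iterations among the first $k$ whose gap exceeds $2^{-j}\bar G$, and let $Z_k$ count those that are also successful. Lemma 8 gives $Z_k\le NMj$. Each iteration counted by $Y_k$ succeeds with conditional probability at least $q$. Hence $2^{-Z_k}(1-q/2)^{-Y_k}$ is a supermartingale with initial value $1$, and

$$\Pr(Y_k=k)\le2^{NMj}e^{-qk/2}.$$

For $j=\lfloor qk/(4NM)\rfloor$, the right-hand side is at most $e^{-qk/4}$. If $Y_k<k$, then $G_i\le2^{-j}\bar G$ for some $i\le k$. Moreover $z^*-\hat z^k\le z^*-\hat z^i\le G_i$ for every $i\le k$. This proves the bound, and the Borel–Cantelli lemma gives the almost sure statement.

For Part 3, Lemma 6 and Theorem 9 give $\min\Phi=z^*$. Every minimizer of $J$ therefore minimizes $\Phi$ and equals its unique minimizer $\bar{\mathbf y}$. Put $\alpha=\log_2K$. For $0<|w|\le1$, choose $j\ge0$ with $1\le4^j|w|<4$. By (3) and convexity,

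$$g(\bar{\mathbf y}+w)\ge K^{-2j}g(\bar{\mathbf y}+4^jw)\ge(|w|/4)^\alpha\min_{|u|=1}g(\bar{\mathbf y}+u).$$

The iterates are bounded, so $|\mathbf y^k-\bar{\mathbf y}|\le CG_k^{1/\alpha}$. Finally, (8) gives

$$\mathbb E\sum_kG_k^{1/\alpha}\le M\Lambda\sum_{j\ge0}(2^{-j}\bar G)^{1/\alpha}<\infty.\qquad\square$$

## 4 Sharpness Results

### 4.1 Accuracy and Sampling Probability

Take $T=2$, $X=[-2,2]$, and one disruption, occurring in period $2$ with probability $1/2$. The initial stage costs $1$ and chooses $y_1\in[-1,1]$. The disruption stage costs $4+x^2$. All states of period $2$ are fixed at $0$. Let $\Xi=(0,1/2)^2$, so that the optimal decision is $y_1=-\xi_1$. Suppose that $\xi_1$ is not a dyadic rational. In each iteration, sample the disruption independently with probability $q$, and generate a cut only when it is sampled. Then $\Lambda=1/q$.

The first two cuts are generated at $-1$ and $1$, where the gaps are $5/2$ and $2$. Two tangents of a parabola meet above the midpoint of their contact points, so the later trial points bisect an interval containing $-\xi_1$. After $j\ge2$ cuts this interval has length $2^{3-j}$, and the gap is $\frac12 4^{2-j}$.

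The gap after $j$ cuts is thus at least $4^{-j}$ for every $j\ge0$. Each new cut takes $1/q$ iterations on average, so

$$\mathbb E\,B(\varepsilon)\ge\Lambda\log_4(1/\varepsilon).$$

The order $\Lambda\log(1/\varepsilon)$ in Theorem 10 is therefore attained for almost every $\xi\in\Xi$.

### 4.2 An Exceptional Instance

The next example uses a packing of the sphere, as do the lower bounds of Nesterov (2004) and Zhang and Sun (2022). Its data do not depend on $\varepsilon$. It relies on an unfavorable choice among optimal primal and dual solutions, which our theorems allow.

Take $d\ge2$, $T=3$, $X=[-2,2]^d$ and $\xi=0$. Disruptions occur with certainty in periods $2$ and $3$.

- The first stage chooses any state in $X$ at no cost.
- The second costs $\max\{|x|-1,0\}$ and chooses a state in the segment $[0,1]\times\{0\}^{d-1}$.
- The third costs $1+(x_1-1/3)^2$, where $x_1$ is the first coordinate of $x$, and ends in state $0$.

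This is a second-order cone program with $z^*=1$.

Let the second stage choose $0$ in iteration $1$. Its next choice has first coordinate $1$, and its later choices bisect toward $1/3$ without reaching it. Let $m_k$ be the minimum of the third-stage model on the segment after iteration $k$. Then $0<m_k<1$ and $m_k\uparrow1$.

The second-stage cut in iteration $k$ supports $m_k+\max\{|x|-1,0\}$. We let the first stage choose only $0$ or unit vectors, beginning with $0$. At $0$ the cut is the constant $m_k$. At a unit vector $u$ we take the cut $m_k+u^\top x-1$. Assumption A.4 holds with $L=2$.

Suppose that iteration $k$ uses $0$, and put $\delta=1-m_k$. The second-stage model then attains its minimum $m_k$ on the whole unit ball. Choose a maximal set of unit vectors $u_1,\dots,u_R$ with mutual distances at least $\sqrt{2\delta}$. Comparing surface areas gives $R\ge c_d\,\delta^{-(d-1)/2}$ for some $c_d>0$.

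For $i\ne l$ we have $u_i^\top u_l\le1-\delta$. A cut generated at $u_i$ is therefore at most $m_k$ at $u_l$, and it is negative at $0$. Hence $u_1,\dots,u_R,0$ are successive optimal first-stage choices, and the lower bound equals $1-\delta$ in all these iterations. It follows that

$$B(\delta/2)\ge c_d\,\delta^{-(d-1)/2},\qquad z^*-\hat z^{k+R}\ge\Big(\frac{c_d}{k+R}\Big)^{2/(d-1)}.$$

Repeating the construction gives these inequalities along a sequence $\delta\to0$ in a single run. Thus the exponent in Theorem 9 cannot be lowered, and Theorem 10 fails without an exceptional set.

## 5 Conclusions

With finitely many histories, bounded cut slopes and sampling probabilities bounded below, the SDDP-based algorithm for stochastic disruptions converges linearly on semi-algebraic convex models with generic period prices. For arbitrary convex data with $d\ge2$ and arbitrary tie-breaking, the worst accuracy exponent on a fixed instance is exactly $(d-1)/2$. The sampling scheme and the cut generation rule enter our expectation bounds only through $\Lambda$, which offers one criterion for comparing cut rules and importance sampling distributions.

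Several questions remain. Our proof gives no practical estimate of the doubling constant $K$, and the iteration bound is exponential in $d$. We do not know whether a linear rate holds for almost every price without semi-algebraicity, or for every price when the data are piecewise linear-quadratic.
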